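# Identifying Line Outages from PMU Data with the Fewest Hidden Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many nodes a neural network with one hidden tanh layer needs in order to identify line outages from phasor measurement unit (PMU) data, with arbitrarily small error, when the power injections are unknown. In the noise-free DC model, the least number that works for every grid and every PMU placement is exactly three for single-line outages and exactly seven for double-line outages. For outages of up to $k\ge2$ lines, it lies between $(k^2+3k+4)/2$ and $(k^2+5k)/2$. The lower bounds place no restriction on the weights. The choice of activation matters: when four PMUs distinguish all $K$ double outages of a set of lines, rectified linear units require at least $K/4$ nodes, and a linear classifier cannot succeed at all. The upper bound applies to any finite collection of subspaces, and yields a size-independent width for the AC model in the limit of light load.

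## I. Introduction

The loss of a transmission line changes the steady-state voltage phasors throughout a power grid. PMUs record this change at a few buses, and a classifier trained on simulated outages can use the record to name the lost lines. Kim and Wright [1] used multiclass logistic regression (MLR) for this purpose. Lee and Wright [2] added a hidden layer of tanh nodes and obtained much better results under widely varying demand. On a 30-bus system with five PMUs and 715 outage events, the error rate fell from 90.6% to 12.7%.

The hidden layers in their main experiments have 100 or 200 nodes, with the larger number used for the larger grids. They also observed that many trained nodes give a nearly constant output. This suggests two questions. Must the hidden layer grow with the grid? If not, how small can it be? We show that it need not grow, and we find the exact worst-case size for both kinds of outage studied in [2].

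Earlier work on the DC model [3], [4], [5] shows that the data from an outage of $k$ lines lie in a subspace of dimension at most $k$. Those papers identify the outage by residual tests or sparse regression. Neural networks for multiple outages are studied experimentally in [6]. We know of no previous determination of the width required for these tasks.

That a bounded width might suffice is suggested by classical ideas. Finite differences of a smooth activation approximate polynomials [7], a device used in [8] to separate sigmoid from threshold circuits. Funahashi [9] and Ito and Srinivasan [10] used small networks to realize the quadratic discriminants of Gaussian classes. Approximating all quadratics in $k+1$ variables in the usual way would give five nodes for single-line outages and nine for double-line outages. We save two nodes by scaling one variable differently from the others and placing every bias at a zero of $\tanh'''$.

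The closest work on subspace data is that of Xu, Yaras, Wang, and Qu [11]. They show that $O(k^3\log(k/\delta)/\sin^2\theta)$ random quadratic features separate two $k$-dimensional subspaces with probability $1-\delta$, where $\theta>0$ is the smallest principal angle. Our weights are chosen rather than random. In return, we obtain the optimal width $k^2/2+O(k)$ for any number of subspaces, which may intersect or be nested.

Our main contribution is the lower bound. The construction shows that degenerating weights can save nodes, so the proof must exclude every other way in which weights might vanish, merge, or diverge. We expand networks into exponential sums, as is done for limits of one-dimensional networks in [12], and then count dimensions.

Section II sets up the classification problem. Section III gives the results for tanh networks, and Section IV treats other classifiers and the AC model. The Appendix contains the proof of the main lower bound.

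## II. Outage Signatures and Network Width

### A. Signature Spaces

Consider a connected grid with line susceptances $\kappa_e>0$. There are $d+1$ PMUs, one of them at the reference bus. Let $a_e$ be the incidence vector of line $e$ with the reference entry deleted, and let $B=\sum_e\kappa_ea_ea_e^T$. Injections $p$ produce the angles $B^{-1}p$.

An *outage* is a nonempty set $F$ of lines whose removal leaves the grid connected. It replaces $B$ by $B_F=B-\sum_{e\in F}\kappa_ea_ea_e^T$. If $S$ selects the $d$ measured angles, the feature vector is
$$
x=S(B_F^{-1}-B^{-1})p=SB^{-1}(B-B_F)B_F^{-1}p .
$$
The range of $B-B_F$ is spanned by the $a_e$ with $e\in F$. Hence $x$ ranges over the *signature space*
$$
U_F=\operatorname{span}\{u_e:e\in F\}\subseteq\mathbf R^d,\qquad u_e=SB^{-1}a_e. \tag{1}
$$

We assume that $p$ has an everywhere positive density, as it does under nondegenerate Gaussian fluctuations. The law of $x$ then has the same null sets as Lebesgue measure on $U_F$. In particular, no classifier can distinguish two outages with the same signature space with arbitrarily small error. We therefore take the classes to be the distinct signature spaces, and write $\mathcal U_k$ for the collection arising from outages of at most $k$ lines.

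### B. Width

Let $\mathcal U$ be a finite collection of subspaces of $\mathbf R^d$. A network with $m$ hidden nodes and activation $\sigma$ computes the scores
$$
s_U(x)=c_{U,0}+\sum_{j=1}^m c_{U,j}\,\sigma(w_j\cdot x+b_j),\qquad U\in\mathcal U .
$$
A point of class $U$ is misclassified unless $s_U$ is strictly larger than every other score. The *error* is the largest misclassification probability over the classes.

The *width* $m_\sigma(\mathcal U)$ is the least $m$ for which the infimum of the error is zero. It does not change when a class law is replaced by one with the same null sets, so we may use the standard Gaussian law on each $U$. It is also unchanged by invertible linear maps of the features, and it cannot increase when classes are removed.

We write $m_k$ for the supremum of $m_{\tanh}(\mathcal U_k)$ over all grids and all PMU placements.

### C. A Family of Grids

The following grids will supply the lower bounds. Let $d=k+1$, let $e_0=0$, and let $e_1,\dots,e_d$ be the unit vectors. Draw $h_1,h_2,\dots$ independently and uniformly from the simplex with these vertices.

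The grid $G_n$ has PMU buses $0,\dots,d$, with reference bus $0$, and $n$ further buses. The $i$th further bus is joined to each PMU bus, and the susceptances of these lines are the barycentric coordinates of $h_i$. Hyperplanes below pass through the origin unless they are called affine.

**Lemma 1.** *After an invertible linear change of features for each $n$, the following statements hold almost surely.*

*(a) Every hyperplane of $\mathbf R^{k+1}$ is a limit of hyperplanes $H_n\in\mathcal U_k(G_n)$.*

*(b) If $k\le2$, any $k+1$ of the vectors $u_e$ are linearly independent. In particular, all outages of at most $k$ lines have distinct signature spaces.*

*Proof.* Let $X=[h_1,\dots,h_n]$. Then
$$
B=\begin{pmatrix}B_{11}&-X\\-X^T&I\end{pmatrix},\qquad SB^{-1}=(B_{11}-XX^T)^{-1}\,[\,I\;\;X\,].
$$
After the invertible factor is removed, the line from the $i$th further bus to PMU bus $s$ has vector $h_i-e_s$.

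For (a), the sets $\mathcal U_k(G_n)$ increase with $n$ in these coordinates. It therefore suffices to treat the dense set of hyperplanes $H=\ker\ell$ for which $\ell(e_0),\dots,\ell(e_d)$ are distinct. There are at least three vertices, so some $\ell(e_s)$ is neither the largest nor the smallest value. Then $e_s+H$ meets the interior of the simplex.

Choose $k$ points of this intersection whose differences from $e_s$ span $H$. They can be approximated by distinct points $h_i$, since the sequence is almost surely dense. Removing the corresponding $k$ lines leaves $G_n$ connected when $n>k$.

For (b), at most $k+1$ vectors that share the same $h_i$ are independent, because $h_i$ is interior to the simplex. In any other set of at most three vectors, some $h_i$ occurs exactly once. Its vector almost surely avoids the span of the others, and induction on the size of the set completes the proof. ∎

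## III. The Width of a Tanh Layer

### A. A Construction

**Theorem 1.** *Every finite collection $\mathcal U$ of subspaces of dimension at most $k$, in any ambient dimension, satisfies*
$$
m_{\tanh}(\mathcal U)\le k(k+5)/2 .
$$

*Proof.* We first construct quadratic scores. For each ordered pair with $U'\not\subseteq U$, choose $u'\in U'\setminus U$. A generic linear map $\pi:\mathbf R^d\to\mathbf R^{k+1}$ is injective on each of the spaces $U+\mathbf Ru'$. We can thus choose nonzero linear functionals $\ell_U$ on $\mathbf R^{k+1}$ such that $\ell_U$ vanishes on $\pi U'$ exactly when $U'\subseteq U$.

Choose coordinates $\pi x=(y,t)\in\mathbf R^k\times\mathbf R$ so that no $\ell_U$ vanishes on the $t$-axis. After rescaling, $\ell_U=t-r_U\cdot y$. For $\eta>0$, set
$$
s_U=t^2-\ell_U^2-\eta\dim U=2t\,(r_U\cdot y)-(r_U\cdot y)^2-\eta\dim U. \tag{2}
$$
On $U$, we have
$$
s_U-s_{U'}=\ell_{U'}^2+\eta(\dim U'-\dim U).
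$$
This is positive if $U\subsetneq U'$. If $U\not\subseteq U'$, the first term is almost surely positive. The error of (2) therefore tends to zero with $\eta$.

Apart from constants, (2) involves only the monomials $y_iy_l$ and $y_it$. To produce them, consider the polynomials in $v\in\mathbf R^k$ given by
$$
v_i,\qquad v_iv_l\ \ (i\le l),\qquad |v|^2v_i. \tag{3}
$$
These are $m=k(k+5)/2$ linearly independent functions. Hence there are $m$ points $v$ at which their evaluation matrix is invertible.

Let $\tanh b=1/\sqrt3$, so that $\tanh'''b=0$ and
$$
\tfrac32\bigl(\tanh(b+u)-\tanh b\bigr)=u-u^2/\sqrt3+O(u^4).
$$
Use one node for each of the $m$ points, with $u=\delta\,v\cdot y+\delta^{5/2}|v|^2t$. For fixed $(y,t)$, its normalized output is
$$
\delta\,v\cdot y-\frac{\delta^2}{\sqrt3}(v\cdot y)^2+\delta^{5/2}|v|^2t-\frac{2\delta^{7/2}}{\sqrt3}|v|^2(v\cdot y)t+O(\delta^4).
$$
Except for the remainder, this is a combination of the polynomials (3). Each coefficient is therefore a fixed linear combination of the normalized outputs, up to $O(\delta^4)$.

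The coefficient of $v_iv_l$, divided by $\delta^2$, tends to a nonzero multiple of $y_iy_l$ as $\delta\to0$. The coefficient of $|v|^2v_i$, divided by $\delta^{7/2}$, is a nonzero multiple of $y_it$. Thus the scores (2) are pointwise limits of scores of $m$-node networks. Strict inequalities are eventually preserved, so letting first $\delta$ and then $\eta$ tend to zero proves the claim. ∎

### B. Lower Bounds

**Theorem 2.** *(a) If $\mathcal U$ contains three distinct one-dimensional subspaces of $\mathbf R^2$, then $m_{\tanh}(\mathcal U)\ge3$.*

*(b) Let $d\ge3$, and let $\mathcal H_n$ be finite sets of hyperplanes of $\mathbf R^d$ such that every hyperplane is a limit of some $H_n\in\mathcal H_n$. For all sufficiently large $n$,*
$$
m_{\tanh}(\mathcal H_n)\ge \frac{d(d+1)}2+1 .
$$

*Proof.* Part (b) is proved in the Appendix. For (a), suppose that a sequence of two-node networks has error tending to zero. Let $v_n$ be a unit vector orthogonal to the first weight vector of the $n$th network. Passing to a subsequence, assume $v_n\to v$, and choose two one-dimensional classes $U,U'$ that do not contain $v$.

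Only the second node varies in the direction $v_n$. After passing to another subsequence and possibly reversing $v_n$, we may assume that $g_n=s_U-s_{U'}$ is everywhere nondecreasing in that direction.

Let $\pi_n(x)=x+t_n(x)v_n$ be the projection of $U$ onto $U'$ along $v_n$. These maps converge to an isomorphism, and $t_n>0$ on a fixed segment of $U$ for large $n$. On that segment, $g_n(\pi_nx)\ge g_n(x)$, so either $x$ or $\pi_nx$ is misclassified. The two misclassification probabilities cannot both tend to zero. ∎

**Corollary 1.** *We have $m_1=3$ and $m_2=7$. For every $k\ge2$,*
$$
\frac{k^2+3k+4}{2}\le m_k\le\frac{k^2+5k}{2}.
$$
*Almost surely, the lower bounds hold for every sufficiently large grid $G_n$.*

*Proof.* Combine (1), Theorem 1, Lemma 1(a), and Theorem 2 with $d=k+1$. ∎

## IV. Other Classifiers and the AC Model

### A. Linear Classifiers and Rectified Linear Units

**Lemma 2.** *Let $U\ne U'$ be nonzero classes. If $s_U-s_{U'}$ is affine on a ball centered at a point $x_0\in U\cap U'$, then the error is at least a positive constant that depends only on the two class laws and the ball.*

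*Proof.* If the difference is nonpositive at $x_0$, it is nonpositive on a half-ball of $U$. Otherwise it is positive on a half-ball of $U'$. The probabilities of such half-balls are bounded away from zero. ∎

Taking $x_0=0$ shows that the error of MLR is bounded away from zero for every PMU placement with two nonzero classes. We now consider the rectified linear unit (ReLU), $\sigma(z)=\max(0,z)$.

**Theorem 3.** *Consider $N\ge3$ lines such that no two disconnect the grid and any three of their vectors $u_e$ are independent. Let $\mathcal U$ consist of the $K=\binom N2$ signature planes of their double outages. With four PMUs,*
$$
K/4\le m_{\rm ReLU}(\mathcal U)\le K+6 .
$$
*With any number $d+1$ of PMUs, $m_{\rm ReLU}(\mathcal U)\ge\log(N/2)/\log(d+1)$.*

*Proof.* For the upper bound, write $U=\ker\ell_U$ and use the scores $-|\ell_U|=\ell_U-2\max(0,\ell_U)$. The six nodes $\max(0,\pm x_i)$ supply all linear functions.

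For the lower bounds, take a sequence of $m$-node networks whose error tends to zero. Let $Y$ be a three-dimensional subspace. Restrict each function $w_j\cdot x+b_j$ to $Y$, discard those that vanish identically, and normalize the others. Along a subsequence they converge to nonzero affine functions $z_j$.

If $U,U'\subset Y$ are distinct classes, some $z_j$ must vanish on $U\cap U'$. Otherwise, we could choose $x_0\in U\cap U'$ at which no $z_j$ vanishes. The networks would eventually be affine on a fixed ball of $Y$ about $x_0$, contradicting Lemma 2.

With four PMUs, take $Y=\mathbf R^3$. Every intersection of two classes then lies in one of at most $m$ planes $\{z_j=0\}$. At least $K-m$ classes differ from all these planes. There are two cases.

- *The remaining classes share a one-dimensional subspace.* Their defining pairs either all contain the same grid line or are pairwise disjoint. There are thus at most $N-1$ of them, and $m\ge K-(N-1)\ge K/3$.
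- *They share no such subspace.* Han [13] proved that any $n$ noncollinear points in the plane include one that lies on at least $\lceil n/3\rceil+1$ of the lines they determine. By projective duality, one remaining class meets the others in at least $(K-m)/3$ distinct one-dimensional subspaces. Each requires a different plane $\{z_j=0\}$. Hence $m\ge(K-m)/3$, that is, $m\ge K/4$.

For general $d$, pass to a subsequence on which the orders of magnitude of the numbers $|w_j\cdot u_e|$ are all comparable. For each $j$, group the lines by this order, with the value zero forming its own group. Vectors from distinct nonzero groups are independent, so there are at most $d+1$ groups.

If $N>2(d+1)^m$, three lines $e,f,g$ share a group for every $j$. Take $Y=\operatorname{span}(u_e,u_f,u_g)$. Some $z_j$ vanishes on $U_{\{e,f\}}\cap U_{\{e,g\}}=\mathbf Ru_e$. It then vanishes at $u_f$ and $u_g$ too, contradicting $z_j\ne0$. ∎

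By Lemma 1(b), large grids $G_n$ with $k=2$ require order $n^2$ ReLU nodes, whereas they require exactly seven tanh nodes.

### B. The AC Model at Light Load

Consider the AC power flow equations with line admittances $g_e-\mathrm i\kappa_e$, where $\kappa_e>0$. Assume that there are no shunts or off-nominal transformers, and that all voltage set points equal one. Scale the specified active and reactive injections as $tp$, where $p$ has a density. Let $x(t)$ record the changes in angle and magnitude at the PMUs, using the solutions near the flat voltage profile. If these do not exist, we count an error.

**Corollary 2.** *For each outage $F$, the limit of $x(t)/t$ as $t\to0$ is linear in $p$, with range $U_F^{\rm AC}$ of dimension at most $2|F|$. For every $\varepsilon>0$ and all sufficiently small $t>0$, a network with $k(2k+5)$ tanh nodes identifies $U_F^{\rm AC}$ for all $|F|\le k$ with error below $\varepsilon$. If the lines are lossless, $k(k+5)/2$ nodes identify the DC signature space $U_F$ in the same sense.*

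*Proof.* The flat profile solves the equations at $t=0$ for every outage. There, the linearized flow on line $e$ is $(g_e+\mathrm i\kappa_e)(\Delta|V|-\mathrm i\Delta\theta)$. Each line thus contributes a matrix of rank at most two to the real Jacobian $J$.

The symmetric part of $J$ is block diagonal, and its blocks are principal submatrices of $B$. So $J$ is invertible, as is each post-outage Jacobian $J_F$. With $S$ now selecting both angles and magnitudes, the implicit function theorem gives
$$
x(t)/t\to S(J_F^{-1}-J^{-1})p ,
$$
and this matrix has rank at most $2|F|$.

Apply Theorem 1 to the ranges, with error below $\varepsilon/2$, and divide the input weights by $t$. Every $p$ that is classified correctly in the limit is classified correctly for small $t$, so dominated convergence gives the claim. When all $g_e=0$, the angle components of the limit are the DC features. ∎

## V. Conclusions

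The number of tanh nodes needed to identify outages is bounded in terms of the number of simultaneous failures, regardless of the size of the grid. The exact worst-case values are three and seven for the two tasks considered in [2]. For $k\ge3$, our bounds differ by $k-2$, and we have not determined the exact value.

These results concern what a network can represent from noise-free data. The construction uses large output weights, and we make no claim that training will find it. The lower bounds use the full range of injections, and Theorem 2(b) gives no explicit grid size. The width needed for the AC model at nominal load remains open.

## References

[1] T. Kim and S. J. Wright, "PMU placement for line outage identification via multiclass logistic regression," arXiv:1409.3832, 2014.

[2] C. Lee and S. J. Wright, "Using neural networks to detect line outages from PMU data," arXiv:1710.05916, 2017.

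[3] J. E. Tate and T. J. Overbye, "Line outage detection using phasor angle measurements," *IEEE Trans. Power Syst.*, vol. 23, 2008.

[4] J. E. Tate and T. J. Overbye, "Double line outage detection using phasor angle measurements," in *IEEE PES General Meeting*, 2009.

[5] H. Zhu and G. B. Giannakis, "Sparse overcomplete representations for efficient identification of power line outages," *IEEE Trans. Power Syst.*, vol. 27, 2012.

[6] Y. Zhao, J. Chen, and H. V. Poor, "A learning-to-infer method for real-time power grid multi-line outage identification," arXiv:1710.07818, 2017.

[7] T. De Ryck, S. Lanthaler, and S. Mishra, "On the approximation of functions by tanh neural networks," arXiv:2104.08938, 2021.

[8] W. Maass, G. Schnitger, and E. D. Sontag, "On the computational power of sigmoid versus Boolean threshold circuits," in *Proc. FOCS*, 1991.

[9] K. Funahashi, "Multilayer neural networks and Bayes decision theory," *Neural Networks*, vol. 11, pp. 209–213, 1998.

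[10] Y. Ito and C. Srinivasan, "Multicategory Bayesian decision using a three-layer neural network," in *Proc. ICANN/ICONIP*, pp. 253–261, 2003.

[11] A. S. Xu, C. Yaras, P. Wang, and Q. Qu, "Linearly separable features in shallow nonlinear networks: Width scales polynomially with intrinsic data dimension," arXiv:2501.02364, 2025.

[12] I. Bioli, I. C. Gonnella, C. Marcati, and F. Pichi, "Irreducible shallow tanh neural networks are a manifold," arXiv:2611.30553, 2026.

[13] Z. Han, "A note on the weak Dirac conjecture," *Electron. J. Combin.*, vol. 24, no. 1, P1.63, 2017.

[14] P. Griffiths and J. Harris, "Algebraic geometry and local differential geometry," *Ann. Sci. École Norm. Sup.*, vol. 12, 1979.

## Appendix

We prove Theorem 2(b) by associating with a sequence of $m$-node networks some spaces of homogeneous polynomials, or *forms*, of total dimension at most $m+1$. We then bound this dimension from below in two steps: Lemma 5 counts what the classification requires, and Lemma 6 counts what the tanh activation adds.

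### A. Key Lemmas on Limits of Networks

**Lemma 3.** *Let $\xi_1,\dots,\xi_N$ be real vectors whose coordinates are at most $R$ in absolute value. For $c\in\mathbf R^N$ and a multi-index $\mu$, put*
$$
M_\mu=\sum_jc_j\xi_j^\mu,\qquad \|c\|_*=\max\{|M_\mu|:\ \mu_i<N\text{ for all }i\}.
$$
*Then $|M_\mu|\le A^{|\mu|}\|c\|_*$ for all $\mu$, where $A=(1+R)^N$. If the $\xi_j$ are distinct, $\|\cdot\|_*$ is a norm.*

*Proof.* The $i$th coordinates of the $\xi_j$ are the roots of a monic polynomial of degree $N$, whose other coefficients have absolute sum at most $A$. If $\mu_i\ge N$, this polynomial expresses $M_\mu$ through moments of lower degree. The bound follows by induction. If the points are distinct and all moments vanish, polynomial interpolation gives $c=0$. ∎

Now take a sequence of networks of bounded width, indexed by $n$, and let
$$
V=\operatorname{span}\{1,\ \tanh(w_j\cdot x+b_j):1\le j\le m\}.
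$$
We usually suppress $n$. After deleting redundant nodes, we may assume that the spanning functions are independent. In particular, $w_j\ne0$.

To avoid repeated extraction of subsequences, we take all limits along one free ultrafilter, and require statements only for a set of indices belonging to it. Then $m$ is constant, every real sequence has a limit in $[-\infty,\infty]$, and every sequence of vectors either converges or tends to infinity in norm.

Since $\sum_jc_je^{\xi_j\cdot x}=\sum_\mu M_\mu x^\mu/\mu!$, Lemma 3 has the following consequence.

> **(E)** A sequence of nonzero exponential sums with a fixed number of terms and bounded $\xi_j$ converges locally uniformly, after division by $\|c\|_*$, to a nonzero entire function.

For $T\subseteq\{1,\dots,m\}$, let $\lambda_T=2\sum_{j\in T}w_j$. Two of these sequences have the same *frequency* if their difference is bounded. Fix one representative $\lambda$ of each frequency, including $\lambda_\emptyset=0$.

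Each unbounded difference $\lambda_T-\lambda_{T'}$ has a limiting direction $\nu$. Let $C$ be a connected component of the complement of the finitely many hyperplanes $\nu^\perp$. It is an open convex cone, equal to $\mathbf R^d$ if all weights are bounded. Write $C_\rho=\{x\in C:|x|<\rho\}$.

A *scale* is a sequence of functions $ae^{\lambda\cdot x}$, where $a>0$ and $\lambda$ is a representative. For two scales of different frequencies, the ratio has the form
$$
\exp\bigl(|\lambda-\lambda'|\,(\nu_n\cdot x+t_n)\bigr),\qquad \nu_n\to\nu,\quad t_n\to t\in[-\infty,\infty].
$$
For small $\rho$, the function $\nu\cdot x+t$ has a constant nonzero sign on $C_\rho$. The ratio therefore tends to $0$ or to $\infty$, locally uniformly on $C_\rho$. For equal frequencies, the ratio does not depend on $x$. This proves a second fact.

> **(D)** Among finitely many scales there is a dominant one. On some $C_\rho$, the ratio of each scale to it converges locally uniformly to a constant, which is zero if the frequencies differ.

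We say that a sequence of functions $g$ has *profile $h$ at frequency $\lambda$* if, for some scale and some $\rho>0$,
$$
g(x)/(ae^{\lambda\cdot x})\to h(x)\quad\text{locally uniformly on }C_\rho,
$$
where $h$ is analytic on $\{|x|<\rho\}$ and not identically zero. The *initial form* of $h$ is the lowest-degree nonzero term of its homogeneous Taylor expansion at $0$.

Let $Q_{\lambda,q}$ be the span of the initial forms of degree $q$ that arise from profiles at frequency $\lambda$ of sequences $g\in V$. We call the nonzero spaces $Q_{\lambda,q}$ the *pieces*.

**Lemma 4.** *Every sequence of nonzero functions $g\in V$ has a profile, and*
$$
\sum_{\lambda,q}\dim Q_{\lambda,q}\le m+1 .
$$

*Proof.* Put $E_j=e^{2(w_j\cdot x+b_j)}$, so that $V$ is spanned by $1$ and the functions $\phi_j=E_j/(1+E_j)$.

If $w_j$ is unbounded, $E_j$ tends to $0$ or $\infty$ on some $C_\rho$. Reversing the sign of $(w_j,b_j)$ changes neither $V$ nor the hyperplanes defining $C$. We assume, here and below, that these signs were chosen at the outset so that $E_j\to0$. If $w_j$ is bounded, $(1+E_j)/(1+e^{2b_j})$ converges to a positive analytic function. In either case, $1+E_j$ has a positive profile at frequency $0$.

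The function $g\prod_j(1+E_j)$ is a combination of the exponentials $e^{\lambda_T\cdot x}$. Group its terms by frequency. Each nonzero group has a profile by (E), and one group dominates by (D). Dividing by $\prod_j(1+E_j)$ gives a profile of $g$.

If the dimension bound failed, there would be $m+2$ sequences $g_i\in V$ whose profiles have independent initial forms within each frequency. Since $\dim V=m+1$, there is a nontrivial relation $\sum_ic_ig_i=0$, with coefficients depending on $n$. Absorb each nonzero $|c_i|$ into the scale of $g_i$, and divide by a dominant scale. The limit is a nontrivial linear relation among profiles of one frequency.

This relation holds on an open subset of a ball about the origin, hence on the whole ball by analyticity. But functions with independent initial forms are independent, a contradiction. ∎

### B. Forms That Separate Hyperplanes

A nonzero form $f$ *separates* hyperplanes $H,H'$ on a cone $C$ if $f\ge0$ on $H\cap C$ and $f\le0$ on $H'\cap C$.

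If $H\ne H'$ and $H\cap H'$ meets the open cone $C$, such a form has degree at least two. Indeed, it vanishes at a point $z\in H\cap H'\cap C$, so it is not constant. If it were linear, its local extrema at $z$ would force it to vanish on both hyperplanes.

**Lemma 5.** *Let $d\ge2$, and let $C\subseteq\mathbf R^d$ be a nonempty open cone, with $C=\mathbf R^2$ if $d=2$. Let $Q_1,\dots,Q_J$ be nonzero vector spaces, each consisting of forms of a single degree at least two. Suppose that any two distinct hyperplanes whose intersection meets $C$ are separated on $C$ by a member of some $Q_j$. Then $J\ge1$ and*
$$
\sum_{j=1}^J(\dim Q_j-1)\ge\frac{d(d+1)}2-2 .
$$

*Proof.* Such pairs of hyperplanes exist, so $J\ge1$. We use induction on $d$.

For $d=2$, suppose that each $Q_j$ has a single generator. Choose two nearby nonparallel vectors at which each generator has the same nonzero sign. The lines they span are not separated, a contradiction.

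Let $d\ge3$. Choose an affine hyperplane $\Pi$ that meets $C$ and misses the origin. Restriction to $\Pi$ is injective on each $Q_j$. For $z\in\Pi$, let $Q_j^q(z)$ consist of the restrictions that vanish to order at least $q$ at $z$. This space is the kernel of a matrix depending polynomially on $z$, and it is zero once $q$ exceeds the degree. Choose $z\in\Pi\cap C$ at which all these matrices have maximal rank.

Identify $\Pi$ with $\mathbf R^{d-1}$, with origin $z$. Let $P_j$ be the graded space spanned by the initial forms at $z$ of the restrictions. Its part of degree $q$ is isomorphic to $Q_j^q(z)/Q_j^{q+1}(z)$, so $\dim P_j=\dim Q_j$.

Each $P_j$ is closed under differentiation. This is the classical prolongation property of fundamental forms [14], and we include its proof. By constancy of rank, any $f\in Q_j^q(z)$ extends to a smooth family $f_\zeta\in Q_j^q(\zeta)$ for $\zeta$ near $z$. Differentiating $\partial^\mu f_\zeta(\zeta)=0$ in a direction $v$ gives
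$$
\partial^\mu\dot f(z)=-\partial_v\partial^\mu f(z),\qquad|\mu|\le q-1 .
$$
Thus $\dot f\in Q_j^{q-1}(z)$, and its Taylor term of degree $q-1$ is $-\partial_v$ applied to the term of degree $q$ of $f$.

We now count dimensions in the spaces $P_j$ by degree.

*Degree zero.* Closure under differentiation shows that every $P_j$ contains the constants. These contribute $J$.

*Degree at least two.* Any two distinct hyperplanes of $\Pi$ through $z$ have the form $H\cap\Pi$ and $H'\cap\Pi$, with $z\in H\cap H'\cap C$. Take a form that separates $H,H'$ on $C$. Rescaling about $z$ shows that its initial form at $z$ separates $H\cap\Pi$ and $H'\cap\Pi$ on all of $\mathbf R^{d-1}$. By induction, the homogeneous parts of the $P_j$ of degree at least two have total dimension at least $d(d-1)/2-1$.

*Degree one.* Suppose that some $v\ne0$ is annihilated by every linear form in every $P_j$. Then $\partial_vf=0$ for every form $f\in P_j$, since otherwise a suitable derivative of $f$ would be a linear form that does not annihilate $v$. A form invariant along $v$ cannot separate two hyperplanes transverse to $v$, because it would be both nonnegative and nonpositive everywhere. This contradicts the preceding paragraph. The linear parts therefore contribute at least $d-1$.

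Adding the three contributions gives
$$
\sum_j\dim Q_j\ge J+\frac{d(d-1)}2-1+(d-1)=J+\frac{d(d+1)}2-2 .\qquad∎
$$

### C. Dimensions Forced by the Activation

We return to the pieces of Appendix A. Let $L$ be the total dimension of those of degree zero or one.

**Lemma 6.** *If $m\ge4$, then either $L\ge3$ or there are at least four pieces.*

*Proof.* The function $1$ gives a constant initial form at frequency $0$. Each $\phi_j$ gives a constant initial form at the frequency of $2w_j$. If $w_j$ is bounded, then
$$
\phi_j-\phi_j(0)=\frac{e^{2b_j}\,(e^{2w_j\cdot x}-1)}{(1+e^{2b_j})(1+E_j)} \tag{4}
$$
gives a linear initial form at frequency $0$, proportional to $(\lim w_j/|w_j|)\cdot x$.

**Case 1: some weight, say $w_1$, is unbounded.** The functions $1$ and $\phi_1$ contribute two dimensions to $L$. If $w_2$ is bounded, (4) contributes a third. If $w_2$ and $w_2-w_1$ are both unbounded, $\phi_2$ contributes a third.

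It remains to consider bounded $w_2-w_1$. The nonzero function
$$
e^{-2b_1}\phi_1-e^{-2b_2}\phi_2=\frac{\bigl(e^{2w_1\cdot x}-e^{2w_2\cdot x}\bigr)+\bigl(e^{2b_2}-e^{2b_1}\bigr)e^{2(w_1+w_2)\cdot x}}{(1+E_1)(1+E_2)}
$$
has two terms in its numerator. The first, if nonzero, has a linear initial form at the frequency of $2w_1$. The second, if nonzero, has a constant initial form at a frequency different from those of $0$ and $2w_1$. One term dominates by (D), and either outcome gives $L\ge3$.

**Case 2: all weights are bounded.** Suppose that $L\le2$. By (4), the piece $Q_{0,1}$ is one-dimensional. Choose orthogonal coordinates $x=(x_1,y)$ in which it is spanned by $x_1$. Then
$$
w_j\cdot x=a_j(x_1+\zeta_j\cdot y),\qquad a_j\ne0,\quad\zeta_j\to0 .
$$
We use only the first four nodes. Put $\alpha_j=a_j\tanh b_j$, $\beta_j=a_j^2$, and $\xi_j=(\alpha_j,\beta_j,\zeta_j)$. The addition formula for tanh gives
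$$
\frac{\tanh(w_j\cdot x+b_j)-\tanh b_j}{a_j\operatorname{sech}^2b_j}=\Psi(\xi_j,x),
$$
where
$$
\Psi(\xi,x)=\frac{Z}{1+\alpha Z},\qquad Z=\frac{\tanh\bigl(\sqrt\beta\,(x_1+\zeta\cdot y)\bigr)}{\sqrt\beta}.
$$
The points $\xi_j$ are bounded. They are distinct because the nodes are independent. Expanding gives $\Psi=\sum_{q\ge1}\gamma_q(\alpha,\beta)(x_1+\zeta\cdot y)^q$, with polynomial coefficients
$$
\begin{gathered}
\gamma_1=1,\qquad\gamma_2=-\alpha,\qquad\gamma_3=\alpha^2-\tfrac13\beta,\\
\gamma_4=\tfrac23\alpha\beta-\alpha^3,\qquad\gamma_5=\alpha^4-\alpha^2\beta+\tfrac2{15}\beta^2 .
\end{gathered} \tag{5}
$$

*A four-dimensional algebra.* For each sequence $c\in\mathbf R^4$ with $\|c\|_*$ bounded, Lemma 3 lets us define a functional on polynomials in $\xi$ by
$$
\Lambda(f)=\lim\sum_{j=1}^4c_jf(\xi_j).
$$
These functionals form a space of dimension four. To see this, note that the moment vectors $(M_\mu)_{\mu_i<4}$ fill a four-dimensional subspace of a fixed Euclidean space for each $n$. Orthonormal bases of these subspaces converge, and by Lemma 3 a functional is determined by its limiting moment vector.

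For a polynomial $f_0$, replacing $c_j$ by $c_jf_0(\xi_j)$ keeps $\|c\|_*$ bounded. The common kernel $I$ of the functionals is therefore an ideal. The algebra $\mathcal A=\mathbf R[\alpha,\beta,\zeta]/I$ has dimension four, and the functionals form its dual space.

*The associated profiles.* For $x$ in a sufficiently small complex ball, $\Psi$ is holomorphic and bounded on the polydisc $|\xi_i|\le2A$, where $A$ is the constant of Lemma 3. Cauchy's estimates and that lemma justify passage to the limit term by term. Uniformly near the origin,
$$
\sum_jc_j\Psi(\xi_j,x)\to h_\Lambda(x)=\sum_{q\ge1}\Lambda\bigl(\gamma_q\,(x_1+\zeta\cdot y)^q\bigr).
$$
Every nonzero $h_\Lambda$ is thus a profile. It vanishes at $0$ and has linear part $\Lambda(1)x_1+\Lambda(\zeta)\cdot y$. Since $Q_{0,1}$ is spanned by $x_1$, we have $\Lambda(\zeta)=0$ for every $\Lambda$. Each component of $\zeta$ therefore lies in $I$. It follows that $\mathcal A$ is generated by $\alpha$ and $\beta$, and that
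$$
h_\Lambda(x)=\sum_{q\ge1}\Lambda(\gamma_q)\,x_1^q .
$$
The space of these functions has the same dimension as the span $\Gamma$ of the $\gamma_q$ in $\mathcal A$.

*The dimension of $\Gamma$ is at least three.* Suppose that it is at most two. We use (5), computing in $\mathcal A$.

- If $\alpha$ is not a scalar, then $\Gamma=\operatorname{span}(1,\alpha)$. The condition $\gamma_3\in\Gamma$ gives $\beta=3\alpha^2+r_1\alpha+r_0$ for some real $r_0,r_1$. Substituting this into $\gamma_4\in\Gamma$ gives a monic cubic equation for $\alpha$. Hence $\dim\mathcal A\le3$.
- If $\alpha$ is a scalar, then $\beta$ generates $\mathcal A$ and is not a scalar. Now $\gamma_3\in\Gamma$ gives $\Gamma=\operatorname{span}(1,\beta)$, and $\gamma_5\in\Gamma$ gives a quadratic equation for $\beta$. Hence $\dim\mathcal A\le2$.

Both conclusions contradict $\dim\mathcal A=4$.

The $h_\Lambda$ thus form a space of dimension at least three, consisting of analytic functions of one variable that vanish at $0$. Such a space contains functions with three different positive orders of vanishing. Together with the constant, these give four pieces. ∎

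### D. Proof of Theorem 2(b)

Suppose that, for infinitely many $n$, there is a network with at most $d(d+1)/2$ nodes whose error on $\mathcal H_n$ is at most $1/n$ under the standard Gaussian laws. Apply Appendix A to this sequence. Let $J$ be the number of pieces of degree at least two.

Fix distinct hyperplanes $H,H'$ whose intersection meets $C$. Choose $H_n\to H$ and $H_n'\to H'$ in $\mathcal H_n$. The functions $g=s_{H_n}-s_{H_n'}\in V$ are eventually nonzero, so they have a profile $h$ on some $C_\rho$.

If $h(x)<0$ at a point $x\in H\cap C_\rho$, then $g<0$ on a fixed ball about $x$. The Gaussian measure of this ball in $H_n$ is bounded away from zero, contradicting the error bound. Hence $h\ge0$ on $H\cap C_\rho$, and likewise $h\le0$ on $H'\cap C_\rho$.

If the initial form of $h$ has degree $q$, it equals $\lim_{t\downarrow0}t^{-q}h(tx)$. It therefore separates $H,H'$ on $C$, and so $q\ge2$.

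The pieces of degree at least two thus satisfy the hypothesis of Lemma 5. Together with Lemma 4, this gives $J\ge1$ and
$$
m+1\ge L+J+\frac{d(d+1)}2-2. \tag{6}
$$
Since $d\ge3$, inequality (6) implies $m\ge4$. Each alternative in Lemma 6 then gives $L+J\ge4$. Substituting into (6), we obtain $m\ge d(d+1)/2+1$, a contradiction. ∎
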